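\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper, textwidth={14cm}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\UFS}{\mathrm{UFS}}
\newcommand{\dev}{\mu_{\mathrm{dev}}}
\newcommand{\ag}{\mu_{\mathrm{ag}}}

\begin{document}

\title{The expressive power of the intentional stance:\\ finite teleo-environments}
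\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
McGregor, timorl and Virgo showed that every deterministic system is the uniquely optimal policy for some teleo-environment, by building a copy of the system into the environment. We ask what can be specified when the environment must have finitely many hidden states and rational probabilities, and how short such a specification can be. We answer both questions up to a \emph{cue}: a designated sensor value, or sensor word, after which the specified policy may depart from the system.

The behaviours that can be described in this way are exactly the hyperarithmetical ones. If each wrong action must cost a definite amount they are exactly the limit computable ones, and if the future is discounted they are exactly the computable ones. In particular, there is a finite POMDP whose only optimal policy decides first-order arithmetic.

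In each of the three cases a single environment suffices, with only one number in its prior left to vary. The number of binary digits needed equals the corresponding Kolmogorov complexity of the behaviour, up to a logarithmic term. In the discounted case, drawing this number uniformly induces the universal prior on behaviours, up to constant factors, so that the Bayes factor between `agent' and `device' stays bounded. Finally, we show that the cue cannot be dispensed with.
\end{abstract}

\noindent{\bf Keywords:} as-if agency, intentional stance, POMDPs, specifiability, hyperarithmetical sets, Kolmogorov complexity

\section{Introduction}

This paper is about how much can be said, and how briefly, by describing a system in terms of beliefs and goals. Dennett's case for the \emph{intentional stance} rests on the economy of such descriptions \cite{Dennett87,Dennett91}. A short statement of what a system wants can stand in for a long account of how it works.

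McGregor, timorl and Virgo \cite{MTV1,MTV2} provide a setting in which this idea can be examined. A system is a \emph{policy}. Beliefs and goals are represented together by a \emph{teleo-environment}, a stochastic environment that can emit an unobserved success signal. The environment \emph{specifies} the policy if that policy alone maximises the probability that success ever occurs. They prove that the specifiable policies are the deterministic ones. However, the environment in their proof runs a copy of the policy and punishes any departure from it, so it is as complicated as the system it describes. They identify the lack of an account of when the intentional stance is more productive than a mechanistic one as a crucial gap \cite[Section~5]{MTV1}. They also express doubt that agents can be told apart from non-agents by their behaviour \cite[Section~2.1]{MTV2}.

We take up both matters, with description length as the measure of productivity. We require the environment to be a stochastic Moore machine with finitely many states and rational probabilities. In other words it is a finite partially observable Markov decision process (POMDP), written out as a table. Such an environment has no tape on which to run a program, and one might expect the behaviours it specifies to form a small and recognisably goal-directed family.

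This turns out to be false once a small allowance is made. We let the environment use one sensor value, the \emph{cue}, that the system never actually receives. The specified policy must be uniquely optimal on all histories, and must coincide with the system, step for step, as long as no cue has arrived. If a new sensor value is unwelcome, any word in the existing ones can serve as the cue. We then say that the environment \emph{describes} the system's behaviour.

Our main result, Theorem~\ref{thm.main}, determines which behaviours have such descriptions.
\begin{center}
\begin{tabular}{ll}
\hline
Condition on the finite rational environment & Behaviours described\\
\hline
the future is discounted & computable\\
each wrong action costs a definite amount & limit computable\\
none & hyperarithmetical\\
\hline
\end{tabular}
\end{center}
Each row is an equivalence. The last row uses the optimality criterion of \cite{MTV2} unchanged, and shows that finite goals of this kind reach far beyond any mechanism. Moreover, each row has a universal environment. Its states, dynamics and goal are fixed, and the behaviour is selected by a single number $x$ in its prior.

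The translations between programs and environments nearly preserve length, which lets us compare the two stances in Section~\ref{sec.comparing}. With discounting, the shortest $x$ for a behaviour is as long as its shortest program, up to a logarithmic term. A uniformly random $x$ yields essentially the same distribution on behaviours as a random program does. Without discounting, the intentional description can be shorter than every program by more than any computable function, even for finite-state systems.

Section~\ref{sec.exact} concerns specification with no cue. We identify the Turing degrees of the policies that finite rational environments specify. We show that unifilar environments, which have no hidden state, never save any states. We also give a simple computable policy that no finite environment specifies, so some allowance such as the cue is necessary.

These are results about expressive power. Our environments rely on exact probabilities and exact optimality, and we do not suggest that they resemble the beliefs of any natural agent. We also place no bound on the time needed to extract predictions from a description.

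\subsection{The approach through audits}

The idea is to make the agent carry out the computation that the environment cannot. Until the cue arrives, the environment merely records the history, as binary digits in the \emph{bias} of two hidden bits. After the cue it holds an \emph{audit}, in which the agent states what the history was and presents a computation showing that it acted correctly. A scoring rule discourages misreporting the history, and a probabilistic test discourages faking the computation. Since an audit is always possible, an optimal agent behaves correctly even if none ever takes place.

With discounting, long justifications are worth less than short ones. Without it they can all be worth the same, and this lets the environment enforce conditions that are settled only in the limit. To reach the hyperarithmetical behaviours we use one further feature of undiscounted goals, namely that a supremum need not be attained. The agent must begin an infinite justification, which is interrupted at random and audited. Only a correct history has a justification that can be continued for ever.

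\section{Relation to previous work}

We first discuss work on attributing agency, and then the results from which our tools are drawn.

\subsection{Agency and simplicity}

Our notions of policy, teleo-environment and specification come from \cite{MTV1,MTV2}. Biehl and Virgo \cite{BV} study when the internal states of a machine can be interpreted as the beliefs of a POMDP solver.

Orseau, McGregor McGill and Legg \cite{OML} propose comparing a Bayesian mixture of agents with a mixture of devices. They observe that a universal mixture of devices can imitate agents at the cost of an interpreter, which is the idea behind the upper bound in our Theorem~\ref{thm.bayes}. Going from devices to agents is easy if rewards may be arbitrary programs, since the reward can copy the policy. Armstrong and Mindermann \cite{AM} use such rewards to argue that simplicity does not identify preferences. Our contribution here is to go from devices to agents within one fixed finite environment. Similarly, Leike and Hutter \cite{LH} study the computability of optimal policies, but for environments given by programs.

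\subsection{Probabilistic automata and POMDPs}

Storing a word in the binary expansion of a probability is due to Rabin \cite{Rabin}, and comparing two such probabilities through a quadratic expression goes back to Nasu and Honda \cite{NH}. Condon and Lipton \cite{CL}, using a test of Freivalds \cite{Freivalds}, showed that a finite probabilistic machine can check a run of a counter machine if the run is presented repeatedly. Section~\ref{sec.rounds} is a variant of their test. Madani, Hanks and Condon \cite{MHC} applied it to prove that planning in POMDPs is undecidable. Positive results therefore need restrictions on the POMDP; see \cite{FGKPV} for a recent one.

Two results are particularly close to ours. Rote \cite{Rote} shows that emptiness is undecidable for a fixed probabilistic automaton in which only the initial distribution varies, even when at most one word is accepted. Chadha, Sistla and Viswanathan \cite{CSV} show that universality for probabilistic monitors with a strict cut-point is $\Pi^1_1$-complete. This already reveals that attaining a reachability threshold with an infinite word is a non-arithmetical matter. These works classify decision problems. We are not aware of an earlier characterisation of the behaviours of uniquely optimal policies, or of the length of their descriptions.

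\subsection{Scoring rules and recursion theory}

The quadratic scoring rule is Brier's \cite{Brier}. Using such a rule to make a powerful prover truthful is the idea of the rational proofs of Azar and Micali \cite{AzarMicali}. In Section~\ref{sec.limit} we judge histories of length $n$ at stages later than $n$, a device familiar from Miller and Martin \cite{MM}. The distinction between never losing value and actually attaining it is classical in gambling theory \cite{DS}. We refer to \cite{Sacks} for hyperarithmetical sets and to \cite{LV} for Kolmogorov complexity and universal priors.

\section{Finite descriptions}

Throughout, $S$ and $A$ are finite sets of sensor values and actions, both containing $0$ and $1$. On step $t=0,1,\dots$ the policy emits an action $a_t$, and at the same time the environment emits a sensor value $s_t$ and a telos symbol, $\bot$ or $\top$. The policy then receives $s_t$ and the environment receives $a_t$. A \emph{trajectory} $h=(\bs:\ba)$ is a finite string of pairs $(s_t,a_t)$.

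A policy gives a distribution for the next action after each trajectory that it can produce. A deterministic policy amounts to a function $\pi\colon S^*\to A$. A trajectory \emph{follows} $\pi$ if $a_t=\pi(\bs_{<t})$ for all $t<|h|$. In that case the evolved policy $\pi\bullet h$ is the function $\bs'\mapsto\pi(\bs\bs')$.

We write $V(\pi)$ for the probability that the environment under discussion ever emits $\top$ when coupled to $\pi$. The environment \emph{specifies} $\pi$ if $V(\rho)<V(\pi)$ for every other policy $\rho$, deterministic or not. A specified policy is always deterministic \cite[Section~6.2]{MTV2}.

\subsection{Machines and behaviours}

\begin{definition}[Finite machines]
A \emph{machine} consists of a finite set $Q$ of states, an initial distribution $\psi$ on $Q$, an output kernel $\varphi$ from $Q$ to $S\times\{\bot,\top\}$ and a transition kernel $\theta$ from $Q\times A$ to $Q$. It is \emph{rational} if all its probabilities are rational. It is \emph{mortal} if it has a set of \emph{dead} states, which cannot be left and from which $\top$ is never emitted, and there is a $\delta>0$ such that from every state, under every action, the next state is dead with probability at least $\delta$.
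\end{definition}

These are the stochastic Moore machines of \cite[Section~3.3.4]{MTV2} with a finite state space, and we identify each with its teleo-environment. Mortality is how discounting appears in this setting. Given a POMDP with discount factor $\lambda$ and rewards scaled into $[0,\frac12]$, one can stop it with probability $1-\lambda$ on each step, and then grant success with probability equal to the current reward.

Now fix a nonempty word over $S$, called the \emph{cue}. Let $L\subseteq S^*$ be the set of strings that do not contain the cue as a contiguous substring. Both $L$ and its complement are infinite. We list $L$ in length-lexicographic order as $\bs^{(0)},\bs^{(1)},\dots$

\begin{definition}[Descriptions]
A \emph{behaviour} is a function $\beta\colon L\to A$. A machine \emph{describes} $\beta$ if it specifies a policy $\pi$ whose restriction to $L$ is $\beta$. It does so \emph{with margins} if in addition, for every $\bs\in L$,
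\begin{equation}
\sup\{V(\rho)\mid \rho\text{ deterministic},\ \rho(\bs)\ne\beta(\bs)\}<V(\pi).
\end{equation}
A description is of \emph{type 1} if the machine is mortal and of \emph{type 2} if it has margins. Every description is of \emph{type 3}.
\end{definition}

The case to keep in mind is a cue consisting of one symbol. Behaviours are then precisely the deterministic policies over the remaining sensor values.

Call a sensor string \emph{freshly cued} if it lies outside $L$ while all its proper prefixes lie in $L$. A trajectory whose sensor string is freshly cued is called a \emph{record}. All the actions in a record were chosen on strings in $L$, so it makes sense to ask whether a record follows a behaviour. Each $\bs\in L$ has arbitrarily long freshly cued extensions: append many copies of a symbol other than the last symbol of the cue, then append the cue, and cut at the end of its first occurrence.

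\subsection{Programs}

We write $\Phi_p^X$ for the partial function computed by the program $p\in\{0,1\}^*$ with oracle $X$. As usual the programming language is chosen so that, for any algorithm with a binary parameter $p'$, prefixing a fixed string to $p'$ gives a program that simulates it and makes the same oracle queries. We write $H$ for the halting set.

\begin{definition}[Three types of program]
Let $\beta$ be a behaviour.
\begin{enumerate}
\item A \emph{type 1 program} for $\beta$ computes $\beta$ without oracle queries.
\item A \emph{type 2 program} for $\beta$ computes $\beta$ with oracle $H$.
\item A \emph{type 3 program} for $\beta$ computes, without oracle queries, a total predicate $R(k,\zeta)$ of $k\ge1$ and $\zeta\in A^*$, such that
\begin{equation}
\label{eq.implicit}
\forall k\ \exists m\ R(k,Z_{<m})
\end{equation}
holds for exactly one $Z\in A^\omega$, and this $Z$ has $Z_{2i}=\beta(\bs^{(i)})$ for all $i$.
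\end{enumerate}
We write $K_i(\beta)$ for the least length of a type $i$ program for $\beta$.
\end{definition}

Thus $K_1$ is Kolmogorov complexity, the length of the shortest mechanistic account of $\beta$. By Shoenfield's limit lemma, the behaviours with a type 2 program are the \emph{limit computable} ones, that is, the pointwise limits of computable sequences of guesses.

A type 3 program is an implicit definition, and the unique solution of a condition of the form \eqref{eq.implicit} is called a \emph{$\Pi^0_2$ singleton}. We use the classical theorem that a set is hyperarithmetical (equivalently, $\Delta^1_1$) if and only if it is Turing reducible to a $\Pi^0_2$ singleton \cite[Chapter~II]{Sacks}. It follows that the behaviours with a type 3 program are exactly the hyperarithmetical ones. Indeed, suppose that $\beta$ is reducible to a singleton $X\in\{0,1\}^\omega$. Require the odd-indexed part of $Z$ to be binary and to satisfy the definition of $X$. Require also that for each $i$ the reduction, with that part as its oracle, halts on $\bs^{(i)}$ with output $Z_{2i}$. This is a $\Pi^0_2$ condition with one solution.

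We fix a computable, injective, prefix-free code $p\mapsto\bar p$ with $|\bar p|\le|p|+2\log_2(|p|+1)+O(1)$. For a finite or infinite binary string $z$, we write $0.z$ for the number with that binary expansion.

\subsection{The characterisation}

\begin{theorem}[Expressive power of finite descriptions]
\label{thm.main}
There are three families of machines $U_1(x)$, $U_2(x)$, $U_3(x)$, indexed by $x\in[0,1]$, with the following properties. Within each family the state set and the kernels are fixed and rational, and the initial probabilities are rational polynomials in $x$ of degree at most two. The machines $U_1(x)$ are mortal. For each $i\in\{1,2,3\}$ and each behaviour $\beta$, the following are equivalent.
\begin{enumerate}
\item[(a)] Some rational machine gives a type $i$ description of $\beta$.
\item[(b)] There is a type $i$ program for $\beta$. That is, $\beta$ is computable ($i=1$), limit computable ($i=2$) or hyperarithmetical ($i=3$).
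\item[(c)] For some dyadic rational $x$, the machine $U_i(x)$ gives a type $i$ description of $\beta$.
\end{enumerate}
In (c) one may take $x=0.\bar p1$ for any type $i$ program $p$ for $\beta$. Furthermore, every behaviour is described by $U_1(x)$ for some real $x$.
\end{theorem}

Clearly (c) implies (a). We prove that (a) implies (b) in Section~\ref{sec.upper}, and the remaining assertions in Sections~\ref{sec.audits} and~\ref{sec.lower}.

\begin{example}[Reciting arithmetic]
Take $S=A=\{0,1\}$ and let the cue be $1$. Let $\beta(0^n)$ be the truth value of the $n$th sentence of first-order arithmetic. This behaviour is hyperarithmetical. Hence some finite rational POMDP, with two actions and two observations, has exactly one optimal policy, and that policy recites the truth values of all arithmetical sentences for as long as it observes $0$.
\end{example}

\section{Descriptions are programs}
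\label{sec.upper}

\subsection{Success in matrix form}

Given a machine, define matrices $M_{s,a}$ and a column vector $\br$ by
\begin{equation}
M_{s,a}(q,q')=\varphi(s,\bot\parallel q)\,\theta(q'\parallel q,a),
\qquad
\br(q)=\sum_{s\in S}\varphi(s,\top\parallel q).
\end{equation}
Let $M_h$ be the product of these matrices along a trajectory $h$, and regard $\psi$ as a row vector. Summing over the trajectory that precedes the first success gives, for deterministic $\rho$,
\begin{equation}
\label{eq.matrix}
V(\rho)=\sum_{h\text{ follows }\rho}\psi M_h\br .
\end{equation}
Let $V_m(\rho)$ be the part of this sum with $|h|\le m$. It depends only on the values of $\rho$ on strings of length less than $m$, and it increases to $V(\rho)$. For a mortal machine,
\begin{equation}
\label{eq.tail}
0\le V(\rho)-V_m(\rho)\le(1-\delta)^m,
\end{equation}
since success after time $m$ requires that the state at time $m$ is not dead.

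\subsection{Extracting a program}

\begin{proposition}[Descriptions yield programs]
\label{prop.upper}
For each $i\in\{1,2,3\}$ there is a fixed algorithm which, given as a parameter a rational machine that is a type $i$ description of $\beta$, acts as a type $i$ program for $\beta$. For $i=1$ the machine may have real probabilities, provided the algorithm is given a valid rational $\delta$ and access to arbitrarily good approximations of them.

\begin{proof}
For $\bs\in S^*$ and $a\in A$, let $B_m(\bs,a)$ be the maximum of $V_m(\rho)$ over deterministic $\rho$ with $\rho(\bs)=a$. This is a maximum of finitely many explicit polynomials in the machine's probabilities. It increases with $m$ to
\begin{equation}
B(\bs,a)=\sup\{V(\rho)\mid\rho\text{ deterministic},\ \rho(\bs)=a\}.
\end{equation}
If the description has margins then, for $\bs\in L$, the action $\beta(\bs)$ is the unique maximiser of $B(\bs,\cdot)$. It can therefore be found by approximating these numbers until one is seen to exceed the rest.

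For $i=2$, each $B(\bs,a)$ is the limit of a computable nondecreasing sequence of rationals. The oracle $H$ decides whether such a sequence ever exceeds a given rational, so it supplies the approximations.

For $i=1$, the bound \eqref{eq.tail} supplies them without an oracle. (For a rational machine we find $\delta$ by declaring dead all states from which $\top$ is unreachable.) The same bound shows that $V$ is continuous on the compact space $A^{S^*}$. Each supremum $B(\bs,a)$ is thus attained, and unique optimality implies that the description has margins.

For $i=3$, identify deterministic policies with sequences $Z\in A^\omega$, listing the values on $L$ in the even places and the values on $S^*\setminus L$ in the odd places. Let $V_k^*$ be the maximum of $V_k$ over deterministic policies. Let $R(k,\zeta)$ say that there is an $m\le|\zeta|$ such that $\zeta$ includes the values on all strings of length less than $m$, and these values give $V_m>V_k^*-1/k$. This is decidable. A sequence $Z$ satisfies \eqref{eq.implicit} if and only if $V(Z)>V_k^*-1/k$ for every $k$. Since $V_k^*$ increases to the supremum of $V$ over deterministic policies, this holds if and only if $Z$ attains that supremum. The specified policy is the only such $Z$.
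\end{proof}
\end{proposition}

\section{Audits}
\label{sec.audits}

We now build the components shared by the three universal machines. A state of each machine consists of a sensor value and a finite \emph{core}. The machine emits its sensor value, which is drawn afresh and uniformly on every step. The core is updated at random according to the current pair $(s_t,a_t)$. Two special cores are \emph{win} and \emph{dead}. The symbol $\top$ is emitted exactly when the core is win, and both special cores are always followed by dead.

The policy learns nothing about the coins used to update the core, so these are independent of the infinite streams $(\bs,\ba)$. Let $v(\bs,\ba)$ be the probability that the core reaches win when driven by given streams. Then for every policy $\pi$,
\begin{equation}
\label{eq.pathwise}
V(\pi)=\E\,v(\bs,\ba),
\end{equation}
where $\bs$ is uniformly random and $\ba$ is the response of $\pi$. Call a trajectory \emph{possible} for $\pi$ if it has positive probability under this law. All sensor strings can occur, so $\pi$ equals a deterministic policy $\pi^*$ if and only if every trajectory possible for $\pi$ follows $\pi^*$.

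Each machine also has a rational parameter $\lambda\in(0,1]$. Before any other update, a core other than win or dead \emph{times out} with probability $1-\lambda$. It then becomes win with probability $\frac38$ and dead otherwise. If $\lambda<1$ the machine is mortal, and if $\lambda=1$ there are no timeouts.

\subsection{Recording the past}

Choose distinct binary words $c(s,a)$ of a common length $d$, all beginning with $1$. For a trajectory $h$ of length $n$ put
\begin{equation}
c(h)=c(s_{n-1},a_{n-1})\cdots c(s_0,a_0)\,0 .
\end{equation}
This is an injective, prefix-free code for trajectories.

The core contains two bits $\xi_1,\xi_2$. Initially they are independent, and each is $1$ with probability $x/2$. To \emph{record} a pair $(s,a)$, the machine treats the two bits independently. Each is kept with probability $2^{-d}$, set to $1$ with probability $0.c(s,a)$, and set to $0$ otherwise. This prefixes $c(s,a)$ to the binary expansion of the bias. Hence, if $x=0.z$, then after $h$ has been recorded the bits are independent and each is $1$ with probability
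\begin{equation}
x_h=0.c(h)z .
\end{equation}

\subsection{Checking a computation}
\label{sec.rounds}

Let $Y\subseteq\{0,1\}^*$ be prefix-free and computably enumerable. By Minsky's theorem \cite{Minsky}, \cite[Theorem~7.9]{HU}, $Y$ is accepted by a deterministic automaton with two counters, initially zero, that reads its input once from left to right, followed by an end marker. We may assume that it reads the end marker and empties its counters before accepting, and that it halts on acceptance.

An \emph{instruction} $\tau$ of this automaton lists a source state, which counters must be zero, the input symbol consumed (if any), increments $\Delta_1(\tau),\Delta_2(\tau)\in\{-1,0,1\}$, and a target state. We write counter values in unary, using tally marks $\mathsf{t}_1$ and $\mathsf{t}_2$.

\begin{definition}[Transcripts]
A \emph{transcript} is a word
\begin{equation}
w=\tau_1\,\mathsf{t}_1^{n_{1,1}}\mathsf{t}_2^{n_{1,2}}\,\tau_2\cdots
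\tau_{m-1}\,\mathsf{t}_1^{n_{m-1,1}}\mathsf{t}_2^{n_{m-1,2}}\,\tau_m
\end{equation}
with the following properties, where we set $n_{0,i}=n_{m,i}=0$. The instructions form a path from the initial state to the accepting state. The zero tests of each $\tau_k$ agree with $n_{k-1,1}$ and $n_{k-1,2}$. The symbols consumed spell a binary word $y(w)$ followed by the end marker.

The transcript is \emph{honest} if all the discrepancies
\begin{equation}
e_{k,i}=n_{k,i}-n_{k-1,i}-\Delta_i(\tau_k),\qquad 1\le k\le m,\quad i=1,2,
\end{equation}
are zero.
\end{definition}

Transcripts form a prefix-free regular language. The honest ones are the accepting runs, so each $y\in Y$ has exactly one honest transcript $w_y$, and there are no others. We encode the letters of transcripts by distinct blocks of actions, all of the same length. Write $\ell(w)$ for the length of the encoding of $w$, and $\alpha_y\in A^\omega$ for the encoding of $w_y$ repeated for ever.

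An \emph{audit} ignores the sensor values and leaves $\xi_1,\xi_2$ unchanged. It proceeds in \emph{rounds}. A round ends when the actions taken since it began encode a transcript, and if this never happens the round never ends. During a round the core does two things, using fresh and independent coins.

First, it tests honesty. It raises a flag, and tosses a fair coin to become either an \emph{advocate} or a \emph{sceptic}. At each letter the flag may fall, and once it has fallen it stays down. The advocate keeps it up with probability $\frac18$ per letter. The sceptic draws independent uniform signs $\sigma_{k,i}\in\{-1,1\}$, and keeps the flag up with probability
\begin{equation}
\begin{cases}
\frac18\,2^{-\sigma_{k,1}\Delta_1(\tau_k)-\sigma_{k,2}\Delta_2(\tau_k)}&\text{at the letter }\tau_k,\\[2pt]
\frac18\,2^{\sigma_{k,i}-\sigma_{k+1,i}}&\text{at each }\mathsf{t}_i\text{ between }\tau_k\text{ and }\tau_{k+1}.
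\end{cases}
\end{equation}
These probabilities lie in $[\frac1{32},\frac12]$. Only four signs are needed at any one time, so finite memory suffices.

Second, it samples two bits $\eta_1,\eta_2$ from the claimed input $y=y(w)$. Both begin unset. Whenever an instruction consumes a bit, each unset $\eta_i$ independently takes that bit with probability $\frac12$. Those still unset at the end are filled in by one of two rules. Under \emph{interval scoring} $\eta_1$ becomes $0$ and $\eta_2$ becomes $1$. Under \emph{point scoring} they become independent fair bits.

If the flag is down at the end of the round, a new round begins. If it is up, the audit ends with a \emph{verdict}. A sceptic's verdict is dead. An advocate's verdict is win with probability
\begin{equation}
\tfrac14\bigl(3+(\xi_1-\eta_1)(\eta_2-\xi_2)\bigr),
\end{equation}
and dead otherwise.

Put $l_y=0.y$, $r_y=0.y+2^{-|y|}$ and $m_y=0.y1$. These are the endpoints and the midpoint of the dyadic interval of $y$. Define the \emph{score}
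\begin{equation}
g(b,y)=\begin{cases}
(b-l_y)(r_y-b)&\text{under interval scoring},\\
-(b-m_y)^2&\text{under point scoring}.
\end{cases}
\end{equation}

\begin{lemma}[One round]
\label{lem.round}
Suppose that an audit begins with $\xi_1,\xi_2$ independent and of bias $b$. Condition on reaching a round in which the transcript $w$ is presented, and on there being no timeout during it. Then a verdict is given with a probability $\kappa(w)\in(0,1)$ that depends only on $w$. The probability $f(b,w)$ of a win, given a verdict, satisfies
\begin{equation}
f(b,w)=\tfrac38+\tfrac18\,g(b,y(w))\quad\text{if $w$ is honest},
\qquad
f(b,w)\le\tfrac{13}{36}<\tfrac38\quad\text{otherwise}.
\end{equation}

\begin{proof}
The advocate's flag survives with probability $8^{-|w|}$. Since $n_{0,i}=n_{m,i}=0$, summation by parts gives
\begin{equation}
\sum_{k=1}^{m-1}(\sigma_{k,i}-\sigma_{k+1,i})\,n_{k,i}-\sum_{k=1}^m\sigma_{k,i}\Delta_i(\tau_k)=\sum_{k=1}^m\sigma_{k,i}\,e_{k,i}.
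\end{equation}
Averaging over the signs, the sceptic's flag therefore survives with probability $8^{-|w|}\chi(w)$, where
\begin{equation}
\chi(w)=\prod_{k,i}\frac{2^{e_{k,i}}+2^{-e_{k,i}}}{2}.
\end{equation}
Here $\chi(w)=1$ if $w$ is honest, and $\chi(w)\ge\frac54$ otherwise. So $\kappa(w)=\frac12\,8^{-|w|}(1+\chi(w))$, which is at most $\frac12$ because neither flag survives a letter with probability greater than $\frac12$. A verdict comes from the advocate with probability $1/(1+\chi(w))$.

Flags, roles and timeouts are independent of the bits $\xi_i$ and $\eta_i$. Hence these four bits remain independent under our conditioning, and $\E\xi_i=b$. The means of $\eta_1,\eta_2$ are $l_y,r_y$ under interval scoring and $m_y,m_y$ under point scoring, where $y=y(w)$. In both cases $\E[(\xi_1-\eta_1)(\eta_2-\xi_2)]=g(b,y)$, so
\begin{equation}
f(b,w)=\frac{3+g(b,y)}{4\,(1+\chi(w))}.
\end{equation}
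Both claims follow, the second because $g\le\frac14$.
\end{proof}
\end{lemma}

\subsection{The value of an audit}

Write $W(b,\alpha)$ for the probability of reaching win in an audit that begins with bias $b$ and receives the actions $\alpha\in A^\omega$. For specification we need to know exactly which $\alpha$ maximise it.

\begin{lemma}[Optimal conduct in an audit]
\label{lem.audit}
\leavevmode
\begin{enumerate}
\item[(a)] Use interval scoring and $\lambda<1$. If $b\in(l_y,r_y)$ for some $y\in Y$, then $\alpha_y$ is the unique maximiser of $W(b,\cdot)$, and $W(b,\alpha_y)>\frac38$. If there is no such $y$, then $W(b,\alpha)\le\frac38$ for all $\alpha$.
\item[(b)] Use point scoring and $\lambda=1$. Then $W(b,\alpha)\le\frac38$, with equality if and only if $b=m_y$ and $\alpha=\alpha_y$ for some $y\in Y$. If $|b-m_y|\ge\gamma>0$ for all $y\in Y$, then $W(b,\alpha)\le\max\{\frac{13}{36},\frac38-\frac18\gamma^2\}$ for all $\alpha$.
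\end{enumerate}

\begin{proof}
The sequence $\alpha$ determines a finite or infinite list $w_1,w_2,\dots$ of completed transcripts. The audit ends with a verdict in round $j$ with probability
\begin{equation}
P_j=\lambda^{\ell(w_1)+\dots+\ell(w_j)}\,\kappa(w_j)\prod_{i<j}\bigl(1-\kappa(w_i)\bigr)>0 .
\end{equation}

In case (a) the audit almost surely ends with either a verdict or a timeout, so
\begin{equation}
\label{eq.excess}
W(b,\alpha)=\tfrac38+\sum_jP_j\bigl(f(b,w_j)-\tfrac38\bigr).
\end{equation}
If $b$ lies in none of the open intervals, no term of the sum is positive. Suppose instead that $b\in(l_y,r_y)$ with $y\in Y$. Since $Y$ is prefix-free, $b\notin[l_{y'},r_{y'}]$ for every other $y'\in Y$. By Lemma~\ref{lem.round}, the $j$th term is then positive if $w_j=w_y$ and strictly negative otherwise. If $w_j$ is the $n$th occurrence of $w_y$, then
\begin{equation}
P_j\le\lambda^{n\ell(w_y)}\,\kappa(w_y)\bigl(1-\kappa(w_y)\bigr)^{n-1},
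\end{equation}
and the right-hand side is the value of $P_n$ for $\alpha_y$. So the positive terms for $\alpha$ are bounded, one by one, by the terms for $\alpha_y$. If $\alpha\ne\alpha_y$, then \eqref{eq.excess} either has a negative term or has only finitely many terms. In both cases $W(b,\alpha)<W(b,\alpha_y)$.

In case (b) we have $W(b,\alpha)=\sum_jP_jf(b,w_j)$ and $\sum_jP_j\le1$, so both upper bounds follow from Lemma~\ref{lem.round}. The value $\frac38$ requires $\sum_jP_j=1$, and hence infinitely many rounds. It also requires each $w_j$ to be honest with $m_{y(w_j)}=b$. As $y\mapsto m_y$ is injective, this forces $\alpha=\alpha_y$ with $m_y=b$. Conversely, for $\alpha_y$ the $P_j$ form a geometric series with sum $1$.
\end{proof}
\end{lemma}

\section{Programs are descriptions}
\label{sec.lower}

\subsection{Auditing at the cue}

The machines $U_1(x)$ and $U_2(x)$ have the same layout. They record each step, up to and including the one that first completes the cue, and then begin an audit. Detecting the cue takes only finite memory. The following criterion applies to both.

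\begin{lemma}[From audits to descriptions]
\label{lem.criterion}
Suppose that a machine with this layout and a behaviour $\beta$ satisfy the following conditions.
\begin{enumerate}
\item[(i)] For each record $h=(\bs:\ba)$ that follows $\beta$, the function $W(x_h,\cdot)$ has a unique maximiser. Call the maximum $W^*(\bs)$.
\item[(ii)] Every record $h=(\bs:\ba)$ has $\sup_\alpha W(x_h,\alpha)\le W^*(\bs)$.
\item[(iii)] Each $\bs\in L$ has a freshly cued extension $\bs'$ such that every record $h=(\bs':\ba)$ with $a_{|\bs|}\ne\beta(\bs)$ has $\sup_\alpha W(x_h,\alpha)<W^*(\bs')$.
\end{enumerate}
Then the machine describes $\beta$ with margins.

\begin{proof}
Let $\pi^*$ follow $\beta$ until the cue and then play the maximiser from (i). Almost every sensor stream contains the cue. If the record $h$ has length $n$, then
\begin{equation}
v(\bs,\ba)=\tfrac38(1-\lambda^n)+\lambda^nW(x_h,\ba_{\ge n}).
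\end{equation}
By (ii), on every such sensor stream the response of $\pi^*$ maximises $v$ over all action streams. By \eqref{eq.pathwise} it remains to show that any $\pi\ne\pi^*$ does strictly worse with positive probability.

There is a string $\bs$ such that, with positive probability, the sensor stream begins with $\bs$ and $\pi$ first departs from $\pi^*$ at time $|\bs|$. If $\bs\notin L$, the record follows $\beta$ and the departure occurs in the audit, so the loss is strict by (i). Suppose that $\bs\in L$. The sensor values from time $|\bs|$ onwards are independent of this event, so with positive probability the stream also begins with the string $\bs'$ from (iii). The loss is then strict by (iii).

Finally, there are finitely many records with sensor string $\bs'$, so the gaps in (iii) have a lower bound $\gamma>0$. Every deterministic $\rho$ with $\rho(\bs)\ne\beta(\bs)$ loses at least $(\lambda/|S|)^{|\bs'|}\gamma$, which gives the margin.
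\end{proof}
\end{lemma}

\subsection{Computable behaviours}

For later use we allow programs with an infinite supply of data. The \emph{universal device} $\Psi$ has a tape $z\in\{0,1\}^\omega$. On input $\bs$ it reads the tape until it has seen a code word $\bar p$. It then runs $p$ on $\bs$ with the rest of the tape as oracle, reading only as far as the queries require. We write $\Psi^z=\beta$ if it halts with output $\beta(\bs)$ for every $\bs\in L$.

Let $Y_1$ consist of the words $c(h)z'$, where $h=(\bs:\ba)$ is a record and $z'$ is a finite binary string with the following property. On a tape beginning with $z'$, the device halts on $\bs_{<t}$ with output $a_t$ for every $t<|h|$, and the longest part of the tape read in these computations is exactly $z'$. This set is computably enumerable. It is prefix-free because $c$ is a prefix-free code and extending $z'$ does not change the computations.

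Define $U_1(x)$ using $Y_1$, interval scoring and any fixed rational $\lambda\in(0,1)$.

\begin{proposition}[The mortal machine is universal]
\label{prop.one}
Let $\Psi^z=\beta$. Suppose either that $z$ is not eventually constant, or that $z=\bar p\,1\,0^\omega$ for a type 1 program $p$. Then $U_1(0.z)$ describes $\beta$.

\begin{proof}
Let $h$ be a record that follows $\beta$, and let $z'$ be the part of $z$ read in computing its actions. Then $y=c(h)z'$ belongs to $Y_1$. Under either hypothesis the unread part of $z$ contains both a $0$ and a $1$. Hence $x_h=0.c(h)z$ lies in $(l_y,r_y)$.

Conversely, let $h$ be any record with $x_h\in(l_y,r_y)$ for some $y\in Y_1$. Every binary expansion of a point of this open interval begins with $y$, so $y$ is a prefix of $c(h)z$. Thus $y=c(h)z'$ for a prefix $z'$ of $z$, and $h$ follows $\beta$ by the definition of $Y_1$.

By Lemma~\ref{lem.audit}(a), records that follow $\beta$ have a unique maximiser, with value above $\frac38$, and all other records have value at most $\frac38$. The three conditions of Lemma~\ref{lem.criterion} follow.
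\end{proof}
\end{proposition}

The second alternative proves that (b) implies (c) in Theorem~\ref{thm.main} for $i=1$. The first proves the last sentence of the theorem. Any behaviour is $\Psi^z$ for a tape consisting of a look-up program followed by a table of its values, and the table can be written so that both bits occur infinitely often.

\subsection{Limit computable behaviours}
\label{sec.limit}

The other two machines use point scoring and $\lambda=1$. Their sets $Y$ come from a uniformly computably enumerable family of sets $E_p$ of trajectories, by
\begin{equation}
\label{eq.Y}
Y=\{c(h)\bar p\mid p\in\{0,1\}^*,\ h\in E_p\}.
\end{equation}

\begin{lemma}[Auditing membership]
\label{lem.membership}
In this setting let $x=0.\bar p1$. If $h\in E_p$, then $W(x_h,\cdot)$ has maximum $\frac38$, attained only at $\alpha_{c(h)\bar p}$. If $h\notin E_p$, then $\sup_\alpha W(x_h,\alpha)<\frac38$.

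\begin{proof}
The bias $x_h$ is the midpoint $m_y$ for $y=c(h)\bar p$. The words of this form, over all trajectories and programs, are distinct and form a prefix-free set. So the midpoint of any other such word is at distance at least $2^{-|y|-1}$ from $x_h$. Apply Lemma~\ref{lem.audit}(b).
\end{proof}
\end{lemma}

Let $H_k$ be the finite part of $H$ enumerated within $k$ steps. For $U_2$, take $E_p$ to be the set of records $h=(\bs:\ba)$ for which there is a stage $k\ge|h|$ such that, for all $t<|h|$, the computation $\Phi_p^{H_k}(\bs_{<t})$ halts within $k$ steps with output $a_t$. A wrong action may pass this audit if the cue comes early, but it cannot pass if the cue comes late enough.

\begin{proposition}[Limit computable behaviours have margins]
If $p$ is a type 2 program for $\beta$, then $U_2(0.\bar p1)$ describes $\beta$ with margins.

\begin{proof}
A halting computation makes finitely many oracle queries. So for each $\bs\in L$ there is a $k(\bs)$ such that, for all $k\ge k(\bs)$, the computation $\Phi_p^{H_k}(\bs)$ halts within $k$ steps with output $\beta(\bs)$. It follows that every record that follows $\beta$ is in $E_p$. Lemma~\ref{lem.membership} now gives conditions (i) and (ii) of Lemma~\ref{lem.criterion}, with $W^*=\frac38$.

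For (iii), choose a freshly cued extension $\bs'$ of $\bs$ with $|\bs'|\ge k(\bs)$. A record $(\bs':\ba)$ in $E_p$ is admitted at some stage $k\ge k(\bs)$, so it has $a_{|\bs|}=\beta(\bs)$. The records in (iii) therefore lie outside $E_p$, and Lemma~\ref{lem.membership} applies again.
\end{proof}
\end{proposition}

\subsection{Hyperarithmetical behaviours}

The machine $U_3(x)$ has one more phase. After the step that completes the cue it goes on recording, until the first later step with $(s_t,a_t)=(1,1)$. We call this step the \emph{trigger}. The trigger is recorded too, and then the audit begins. If there is no trigger there is no success. The agent can thus postpone the audit at will, but to be sure of reaching it the agent must be prepared to play $1$ infinitely often.

We use the gaps between these $1$s to spell out a solution of \eqref{eq.implicit}. Fix a computable bijection $\zeta\mapsto\#\zeta$ from $A^*$ to $\N$. The \emph{testimony} of a finite or infinite list $(\zeta_1,\zeta_2,\dots)$ is the action string $0^{\#\zeta_1}1\,0^{\#\zeta_2}1\cdots$, from which the list can be recovered.

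\begin{definition}[Supporting a record]
Let $R$ be the predicate computed by $p$. A string $\zeta\in A^*$ is a \emph{$k$-witness} if $|\zeta|\ge k$, some prefix $\zeta'$ of $\zeta$ satisfies $R(k,\zeta')$, and no proper prefix of $\zeta$ has both these properties.

A list $(\zeta_1,\dots,\zeta_j)$ \emph{supports} a record $h=(\bs:\ba)$ if
\begin{enumerate}
\item each $\zeta_k$ is a $k$-witness,
\item of any two entries, one is a prefix of the other, and
\item $(\zeta_k)_{2i}=a_t$ whenever $t<|h|$, $\bs_{<t}=\bs^{(i)}$ and $2i<|\zeta_k|$.
\end{enumerate}
\end{definition}

For $U_3$, take $E_p$ to be the set of trajectories $hh'$ in which $h$ is a record and the actions of $h'$ are the testimony of a nonempty list that supports $h$. An arbitrary $p$ need not compute a total predicate. We admit $hh'$ only once $R(k,\zeta')$ has been computed for every $k\le j$ and every prefix $\zeta'$ of $\zeta_k$. The sets $E_p$ are then uniformly computably enumerable, and we define the audit by \eqref{eq.Y}.

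Now let $p$ be a type 3 program for $\beta$, with solution $Z$. For each $k$, exactly one prefix $\zeta_k^*$ of $Z$ is a $k$-witness.

\begin{lemma}[Endless testimony is correct]
\label{lem.endless}
All the finite initial parts of an infinite list $(\zeta_1,\zeta_2,\dots)$ support a record $h$ if and only if $h$ follows $\beta$ and $\zeta_k=\zeta_k^*$ for all $k$.

\begin{proof}
The `if' direction is immediate from $Z_{2i}=\beta(\bs^{(i)})$. For the converse, the entries are pairwise comparable and have unbounded lengths, so they are prefixes of a single $Z'\in A^\omega$. This sequence has a $k$-witness for every $k$, so it satisfies \eqref{eq.implicit} and equals $Z$. Hence $\zeta_k=\zeta_k^*$. For large $k$ the third condition says that $a_t=\beta(\bs_{<t})$ for all $t<|h|$.
\end{proof}
\end{lemma}

\begin{proposition}[Hyperarithmetical behaviours are describable]
\label{prop.three}
If $p$ is a type 3 program for $\beta$, then $U_3(0.\bar p1)$ describes $\beta$. The specified policy is computable from $Z$.

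\begin{proof}
Let $\pi^*$ follow $\beta$ until the cue, and then play the testimony of $(\zeta_1^*,\zeta_2^*,\dots)$ until the trigger. By Lemma~\ref{lem.endless}, the trajectory $hh'$ up to the trigger is in $E_p$. From then on let $\pi^*$ play $\alpha_y$ with $y=c(hh')\bar p$. This policy is computable from $Z$, since $w_y$ is found by running the counter automaton.

The cue occurs almost surely. So does the trigger, because the testimony contains infinitely many $1$s and each has an independent chance $1/|S|$ of meeting the sensor value $1$. By Lemma~\ref{lem.membership}, $V(\pi^*)=\frac38$. The same lemma shows that $v\le\frac38$ on all streams, so $\pi^*$ is optimal.

Let $\pi$ be any optimal policy. By \eqref{eq.pathwise}, $v=\frac38$ almost surely under $\pi$. By Lemma~\ref{lem.membership}, this means the following.
\begin{quote}
$(*)$ Almost surely the trigger occurs, the trajectory up to and including it is in $E_p$, and the subsequent actions are the unique maximiser for that trajectory.
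\end{quote}
Note also that a possible trajectory remains possible when its last sensor value is changed, since $s_t$ is uniform and independent of $a_t$ and the past.

Call a trajectory \emph{pending} if it contains the cue but no trigger. Let $h_0$ be possible and pending, and let $h$ be the record with which it begins. By $(*)$, $h_0$ has a possible extension that ends with the trigger and lies in $E_p$. Change the last sensor value of this extension to $0$. The result $h_1$ is possible and pending, and it properly extends $h_0$. Its actions after the cue are the testimony of a list that supports $h$.

Repeating this step gives $h_1,h_2,\dots$, each a proper extension of the one before. Their lists are longer and longer initial parts of one infinite list, and initial parts of a supporting list are supporting. By Lemma~\ref{lem.endless}, $h$ follows $\beta$ and the infinite list is $(\zeta_1^*,\zeta_2^*,\dots)$. In particular $h_0$ follows $\pi^*$.

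It remains to consider the possible trajectories that are not pending. One without the cue extends to a possible record, which is pending, so it follows $\pi^*$. One that ends with the trigger differs from a possible pending trajectory only in its last sensor value, so it also follows $\pi^*$. After the trigger, the actions are those of $\pi^*$ by $(*)$. Every possible trajectory therefore follows $\pi^*$, and $\pi=\pi^*$.
\end{proof}
\end{proposition}

This completes the proof of Theorem~\ref{thm.main}.

\begin{remark}
If $\beta$ is not limit computable, no rational description of it has margins. There is then a wrong action that is compatible with success probabilities arbitrarily close to the optimum. It is ruled out only because no policy that takes it attains the optimum. So although the specified policy obeys the value-laden Bellman principle of \cite[Section~5]{MTV2}, it cannot in general be identified by comparing the values of actions.
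\end{remark}

\section{Comparing the stances}
\label{sec.comparing}

In this section constants may depend on $S$, $A$, the cue, $\lambda$ and the programming language, but not on the behaviour.

\subsection{Description length}

Let $I_i(\beta)$ be the least number of bits in a rational machine that is a type $i$ description of $\beta$, when machines are written as tables of fractions in binary. Let $D_i(\beta)$ be the least length of a finite binary string $z$ such that $U_i(0.z)$ is a type $i$ description of $\beta$.

\begin{theorem}[Intentional complexity is program complexity]
\label{thm.length}
For $i=1,2,3$ and every behaviour $\beta$ with a type $i$ program,
\begin{align}
K_i(\beta)-O(1)&\le D_i(\beta)\le K_i(\beta)+2\log_2\bigl(K_i(\beta)+1\bigr)+O(1),\\
K_i(\beta)-O(1)&\le I_i(\beta)\le O\bigl(K_i(\beta)+1\bigr).
\end{align}

\begin{proof}
By Proposition~\ref{prop.upper}, a fixed prefix turns the table of a machine into a program. The same holds for $z$, from which the table of $U_i(0.z)$ can be computed. This gives the lower bounds. For the upper bounds take $z=\bar p1$, with $p$ a shortest type $i$ program. The table of $U_i(0.z)$ has a fixed number of entries, each with $O(|z|)$ bits.
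\end{proof}
\end{theorem}

Thus no finite environment improves on the universal one by more than a logarithmic term. For mortal machines the intentional stance saves at most a constant number of bits over a program. In general, what it saves is $K_1(\beta)-K_i(\beta)$, up to the error terms above. This can be very large even for systems with finitely many states.

\begin{corollary}[Unbounded savings]
Let $F\colon\N\to\N$ be hyperarithmetical. There are behaviours $\beta_k$ for $k\ge2$, each the restriction of a deterministic finite-state policy, with
\begin{equation}
I_3(\beta_k)=O(\log k)\qquad\text{and}\qquad K_1(\beta_k)\ge F(k).
\end{equation}
If $F$ is limit computable, as the busy beaver function is, then also $I_2(\beta_k)=O(\log k)$. The implied constants depend on $F$.

\begin{proof}
Let $s\in S$ differ from the last symbol of the cue, so that $s^t\in L$ for all $t$. Put $n=F(k)$. There are fewer than $2^n$ programs of length less than $n$. Hence some word $o\in\{0,1\}^n$ is not the list of outputs of any of them, with the empty oracle, on $s^0,\dots,s^{n-1}$. The first such word can be found from $n$ using $H$. Let $\beta_k(\bs)=o_{|\bs|}$ for $|\bs|<n$, and $\beta_k(\bs)=0$ otherwise. This behaviour is produced by a policy with $n+1$ states, and $K_1(\beta_k)\ge n$.

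Choose a $\Pi^0_2$ singleton that computes both $F$ and $H$. It computes $\beta_k$ uniformly in $k$, so $K_3(\beta_k)\le\log_2k+O(1)$. If $F$ is limit computable then $H$ alone suffices, and the same bound holds for $K_2$. Apply Theorem~\ref{thm.length}.
\end{proof}
\end{corollary}

\subsection{Agents and devices}

Following \cite{OML}, consider two hypotheses about an unknown system. According to the first it is the universal device, with a tape of fair coin tosses. According to the second it is the optimal agent for $U_1(x)$, with $x$ uniform in $[0,1]$. For a Borel set $\mathcal B\subseteq A^L$ of behaviours, put
\begin{align}
\dev(\mathcal B)&=\Pr\nolimits_z\bigl[\Psi^z\text{ is a behaviour in }\mathcal B\bigr],\\
\ag(\mathcal B)&=\Pr\nolimits_x\bigl[U_1(x)\text{ describes a behaviour in }\mathcal B\bigr].
\end{align}
The first is the Solomonoff--Levin universal prior, restricted to devices that always answer. The second involves a flat prior on one parameter of a finite POMDP.\footnote{The event defining $\ag$ is Borel. A stochastic policy is an average of deterministic ones, obtained by drawing its choices in advance. So a mortal machine specifies a policy exactly when every function $B(\bs,\cdot)$ in the proof of Proposition~\ref{prop.upper} has a unique maximiser, and these maximisers form the policy. By \eqref{eq.tail}, each $B(\bs,a)$ is continuous in $x$.}

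\begin{theorem}[Bounded evidence for agency]
\label{thm.bayes}
There is a constant $C$ such that, for all Borel sets $\mathcal B$,
\begin{equation}
\dev(\mathcal B)\le\ag(\mathcal B)\le C\,\dev(\mathcal B).
\end{equation}

\begin{proof}
If $z$ consists of fair coin tosses, then $0.z$ is uniform and $z$ is almost surely not eventually constant. The first inequality therefore follows from Proposition~\ref{prop.one}.

By the last part of Proposition~\ref{prop.upper}, there is one program $p$ such that $\Phi_p^z$ computes $\beta$ whenever $U_1(0.z)$ describes $\beta$. In that case $\Psi^{\bar pz}=\beta$. A random tape begins with $\bar p$ with probability $2^{-|\bar p|}$, so we may take $C=2^{|\bar p|}$.
\end{proof}
\end{theorem}

Take $\mathcal B$ to be the set of behaviours consistent with some observations made before any cue. Both measures have positive total mass, so normalising them changes their ratio by a constant. The Bayes factor between the two hypotheses is therefore confined to a fixed compact interval in $(0,\infty)$, however many observations are made.

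The proof of the upper bound works for any algorithm that samples a mortal machine, together with its $\delta$, from coin tosses. So the conclusion holds for every such prior over agents that includes the uniform family $U_1(x)$ with positive weight. This gives a precise form to the doubt expressed in \cite{MTV2}: restricting agents to finite world models does not make agency detectable. The theorem leaves room for tests that use a narrower class of goals or that charge for computation time, both of which are considered in \cite{OML}.

\section{Specification without a cue}
\label{sec.exact}

We finish with three results about the whole of the specified policy, on all sensor strings.

\subsection{Degrees of specified policies}

\begin{theorem}[Degrees]
The Turing degrees of the policies specified by rational machines are exactly the degrees of $\Pi^0_2$ singletons. In particular, every such policy is hyperarithmetical, and every hyperarithmetical set is computable from one of them.

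\begin{proof}
The proof of Proposition~\ref{prop.upper} shows that a specified policy is a $\Pi^0_2$ singleton. Conversely, given a singleton $X\in\{0,1\}^\omega$, choose any cue and put $Z_{2i}=Z_{2i+1}=X_i$. Then $Z$ is a singleton. The policy specified in Proposition~\ref{prop.three} is computable from $Z$, and its restriction to $L$ lists $X$. So it has the same degree as $X$.
\end{proof}
\end{theorem}

\subsection{Unifilar environments save no states}

For a trajectory $h$ put $\bb_h=\psi M_h$. Up to normalisation, this is the belief about the machine's state given by value-laden filtering. For a deterministic policy $\rho$ put $\bv_\rho=\sum_{h\text{ follows }\rho}M_h\br$, the vector of success probabilities from the individual states. The following is a strict form of the Bellman property, proved by the splicing argument of \cite[Section~5]{MTV2}.

\begin{lemma}[Beliefs determine continuations]
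\label{lem.splice}
Suppose that a machine specifies $\pi$ and that $h$ follows $\pi$. Then $\bb_h\bv_\rho<\bb_h\bv_{\pi\bullet h}$ for every deterministic $\rho\ne\pi\bullet h$.

\begin{proof}
Let $\pi'$ behave as $\rho$ after $h$ and as $\pi$ elsewhere. Then $\pi'\ne\pi$, and \eqref{eq.matrix} gives $0<V(\pi)-V(\pi')=\bb_h(\bv_{\pi\bullet h}-\bv_\rho)$.
\end{proof}
\end{lemma}

Recall from \cite{MTV2} that $\UFS_N$ is the class of transducers generated by unifilar machines with $N$ states. In such a machine the initial state is fixed, and the next state is a function of the current state, input and output.

\begin{proposition}[Hidden state is essential]
If a teleo-environment in $\UFS_N$ specifies $\pi$, then $\pi\in\UFS_N$.

\begin{proof}
Let $M_{s,a}(q,q')$ be the probability that state $q$, given action $a$, emits $(s,\bot)$ and moves to $q'$. Equation \eqref{eq.matrix} and Lemma~\ref{lem.splice} hold as before. By unifilarity each row of $M_{s,a}$ has at most one nonzero entry, so each $\bb_h$ is a nonnegative multiple of one of the $N$ unit vectors. If $h$ follows $\pi$, the lemma shows that $\bb_h\ne0$ and that this unit vector determines $\pi\bullet h$. Hence $\pi$ has at most $N$ distinct evolutions, which can serve as its states.
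\end{proof}
\end{proposition}

Conversely, the testing environment of \cite[Section~6.3]{MTV2} specifies a deterministic policy in $\UFS_N$ using $N+1$ states. The savings of Section~\ref{sec.comparing} therefore depend on attributing to the system uncertainty about the state of its world.

\subsection{The cue cannot be dropped}

Our last example is a policy that is told a position, listens to a list of bits, and then reports the bit in that position. One counter is enough to implement it. The obstruction is the familiar limit on the number of points that linear functionals can separate in all possible ways \cite{Cover}.

\begin{definition}[Recall policy]
Read every nonzero sensor value as $1$. The \emph{recall policy} takes the value $o_i$ on each string of the form
\begin{equation}
0^i\,1\;1o_0\;1o_1\cdots1o_m\;0,\qquad 0\le i\le m,\quad o_0,\dots,o_m\in\{0,1\},
\end{equation}
and the value $0$ on all other strings.
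\end{definition}

\begin{proposition}[Recall has no finite specification]
No machine specifies the recall policy, even with real probabilities.

\begin{proof}
Suppose that a machine with $N$ states does. For $0\le i\le N$, let $h_i$ be the trajectory with sensor string $0^i1$ and all actions $0$. The $N+1$ vectors $\bb_{h_i}\in\mathbb R^N$ satisfy a nontrivial relation $\sum_i\gamma_i\bb_{h_i}=0$. Put $o_i=1$ if $\gamma_i>0$ and $o_i=0$ otherwise. Let $h'$ have sensor string $1o_0\cdots1o_N0$ and all actions $0$.

For $j=0,1$, let $\rho_j$ play $j$ once and $0$ thereafter. The strings in the definition form a prefix-free set. So each $h_ih'$ follows the recall policy and evolves it into $\rho_{o_i}$. By Lemma~\ref{lem.splice}, the number
\begin{equation}
\bb_{h_i}M_{h'}(\bv_{\rho_1}-\bv_{\rho_0})
\end{equation}
is positive when $\gamma_i>0$ and negative otherwise. Multiplying by $\gamma_i$ and summing over $i$ gives a positive total, whereas the linear relation makes it zero.
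\end{proof}
\end{proposition}

Finite goals and programs are therefore incomparable when exact agreement is demanded on every input. Some finitely specified policies are not arithmetical, and some one-counter policies are not finitely specified. By Theorem~\ref{thm.main}, the second half of this statement fails as soon as the system may be credited with expecting one signal that never comes.

\begin{thebibliography}{99}
\small

\bibitem{AM} S.~Armstrong and S.~Mindermann. Occam's razor is insufficient to infer the preferences of irrational agents. In \emph{Advances in Neural Information Processing Systems 31}, 2018.

\bibitem{AzarMicali} P.~D. Azar and S.~Micali. Rational proofs. In \emph{Proceedings of the 44th ACM Symposium on Theory of Computing}, 2012.

\bibitem{BV} M.~Biehl and N.~Virgo. Interpreting systems as solving POMDPs: a step towards a formal understanding of agency. arXiv:2209.01619, 2022.

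\bibitem{Brier} G.~W. Brier. Verification of forecasts expressed in terms of probability. \emph{Monthly Weather Review}, 78:1--3, 1950.

\bibitem{CSV} R.~Chadha, A.~P. Sistla and M.~Viswanathan. On the expressiveness and complexity of randomization in finite state monitors. \emph{Journal of the ACM}, 56(5), 2009.

\bibitem{CL} A.~Condon and R.~J. Lipton. On the complexity of space bounded interactive proofs. In \emph{Proceedings of the 30th Symposium on Foundations of Computer Science}, 1989.

\bibitem{Cover} T.~M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. \emph{IEEE Transactions on Electronic Computers}, EC-14:326--334, 1965.

\bibitem{Dennett87} D.~C. Dennett. \emph{The Intentional Stance}. MIT Press, 1987.

\bibitem{Dennett91} D.~C. Dennett. Real patterns. \emph{The Journal of Philosophy}, 88:27--51, 1991.

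\bibitem{DS} L.~E. Dubins and L.~J. Savage. \emph{How to Gamble If You Must}. McGraw-Hill, 1965.

\bibitem{FGKPV} N.~Fijalkow, A.~Ghosh, R.~Kniazev, G.~A. P\'erez and P.~Vandenhove. Approximating the reachability value of posterior-deterministic POMDPs. arXiv:2602.07473, 2026.

\bibitem{Freivalds} R.~Freivalds. Probabilistic two-way machines. In \emph{Mathematical Foundations of Computer Science}, LNCS 118, 1981.

\bibitem{HU} J.~E. Hopcroft and J.~D. Ullman. \emph{Introduction to Automata Theory, Languages, and Computation}. Addison-Wesley, 1979.

\bibitem{LH} J.~Leike and M.~Hutter. On the computability of Solomonoff induction and AIXI. \emph{Theoretical Computer Science}, 716:28--49, 2018.

\bibitem{LV} M.~Li and P.~Vit\'anyi. \emph{An Introduction to Kolmogorov Complexity and Its Applications}. Springer, third edition, 2008.

\bibitem{MHC} O.~Madani, S.~Hanks and A.~Condon. On the undecidability of probabilistic planning and related stochastic optimization problems. \emph{Artificial Intelligence}, 147:5--34, 2003.

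\bibitem{MTV1} S.~McGregor, timorl and N.~Virgo. Formalising the intentional stance 1: attributing goals and beliefs to stochastic processes. arXiv:2405.16490, version of January 2025.

\bibitem{MTV2} S.~McGregor, timorl and N.~Virgo. Formalising the intentional stance 2: a coinductive approach. arXiv:2501.09173, 2025.

\bibitem{MM} W.~Miller and D.~A. Martin. The degrees of hyperimmune sets. \emph{Zeitschrift f\"ur mathematische Logik und Grundlagen der Mathematik}, 14:159--166, 1968.

\bibitem{Minsky} M.~L. Minsky. Recursive unsolvability of Post's problem of ``tag'' and other topics in theory of Turing machines. \emph{Annals of Mathematics}, 74:437--455, 1961.

\bibitem{NH} M.~Nasu and N.~Honda. Mappings induced by PGSM-mappings and some recursively unsolvable problems of finite probabilistic automata. \emph{Information and Control}, 15:250--273, 1969.

\bibitem{OML} L.~Orseau, S.~McGregor McGill and S.~Legg. Agents and devices: a relative definition of agency. arXiv:1805.12387, 2018.

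\bibitem{Rabin} M.~O. Rabin. Probabilistic automata. \emph{Information and Control}, 6:230--245, 1963.

\bibitem{Rote} G.~Rote. Probabilistic finite automaton emptiness is undecidable. arXiv:2405.03035, 2024.

\bibitem{Sacks} G.~E. Sacks. \emph{Higher Recursion Theory}. Springer, 1990.

\end{thebibliography}

\end{document}
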